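# Nonlinear and Dimension-Free Fisher–Fuller Theorems for Lipschitz Systems of Mixed Variational Inequalities with the Uniform P-Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when a system of mixed variational inequalities in real Hilbert spaces, with a Lipschitz operator and convex functionals, can be solved by its proximal dynamical system. For $m$ inequalities, we prove that a step size and constant rates giving global exponential stability, uniformly in the functionals, exist if and only if the operator has the uniform P-property. This is also the exact condition for Lipschitz-stable solvability, uniformly in the functionals. The operator need not be monotone, differentiable, or weakly coupled. For $m\ge3$ and large condition number $\kappa$, the rates must in the worst case be spread over a ratio $\kappa^{\Theta(m)}$. We then remove the dependence on $m$. Averaging $O(\kappa)$ copies of the state gives a flow and a stable iterative algorithm which converge for every finite or countable system of this class. The algorithm reaches relative error $\varepsilon$ after $e^{O(\kappa)}\log(1/\varepsilon)$ evaluations. Conversely, methods that move in the span of the observed operator values need $e^{\Omega(\sqrt\kappa)}$ evaluations in the worst case, even for affine equations.

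## 1. Introduction

Since the work of Hartman and Stampacchia [1], monotonicity has been the main tool for solving variational inequalities. For a *system* of inequalities, one for each block of variables, unique solvability requires much less. The relevant notion is the uniform P-property, which goes back to Gale and Nikaido [2] and Moré [3]; see also [4]. It asks that, for each pair of points, the operator behave monotonically in at least one block.

The convergence theory of projection and proximal methods is narrower. It usually assumes some form of monotonicity, or coupling so weak that the fixed point map is a contraction [4]. Descent and Newton methods do cover uniform P-functions, but they use derivatives of the operator [4, 5]. Ahmad and Rahaman [6] studied a system of $m$ extended mixed variational-like inequalities under a weak coupling condition. They treated existence, a three-step iteration and its stability, and a proximal dynamical system in which the $i$th block moves at its own rate $\omega_i$. Their argument makes no use of the freedom to choose these rates. We ask how far that freedom reaches: can the rates be chosen so that the dynamics solves every stably solvable system?

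Dynamical systems of this type go back to Friesz et al. [7]. For affine operators with scalar blocks they include linear-threshold networks. Diagonal stability was conjectured to give global stability of these networks for all rates (see [8]), and this was recently proved in [9]. Diagonal stability means strong monotonicity after the blocks are weighted. The P-property alone does not give global stability at equal rates, even when every principal submatrix is stable [10].

For matrices, Fisher and Fuller [11] proved that positive leading principal minors allow stabilization by positive diagonal scaling. McFadden [12] developed the idea of ordered speeds for price adjustment in finitely many markets. Separation of time scales is also standard in singular perturbation theory [13], stochastic approximation [14], and learning in games [15].

Let the operator be Lipschitz continuous and the functionals convex, and let $\kappa$ be the condition number of Definition 1. Our results are as follows.

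(i) For finite systems, the uniform P-property is necessary and sufficient for the proximal dynamical system to be exponentially stabilizable by constant rates, uniformly in the functionals (Theorem 5).

(ii) For $m\ge3$ and $\kappa\ge144$, the necessary ratio between the largest and smallest rates is $\kappa^{\Theta(m)}$ in the worst case (Theorems 5 and 6).

(iii) This cost disappears if different rates are given to *copies of the whole state*. The resulting flow and algorithm converge for every finite or countable system with the P-property, at a speed depending only on $\kappa$ (Corollary 1 and Theorem 5).

(iv) The bound $e^{O(\kappa)}$ for that algorithm cannot be replaced by a polynomial within the class of span methods, which need $e^{\Omega(\sqrt\kappa)}$ evaluations (Theorem 4).

The sufficiency in (i) combines the Fisher–Fuller ordering with a composite Lyapunov function, in the spirit of [13]. We have not found the equivalence in (i), or statements (ii)–(iv), in earlier work.

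## 2. Preliminaries

Let $\Lambda=\{1,\dots,m\}$ or $\Lambda=\mathbb N$. Let $\mathscr H$ be the Hilbert direct sum of nonzero real Hilbert spaces $\mathscr H_i$, $i\in\Lambda$, so that $\|p\|^2=\sum_i\|p_i\|^2$. We write $a_+=\max\{a,0\}$. When $p,q$ are given, $\Delta p=p-q$ and $\Delta A=A(p)-A(q)$.

**Definition 1.** A mapping $A=(A_i)\colon\mathscr H\to\mathscr H$ has *P-modulus* $\mu>0$ if $\mu\|p-q\|\le\|f\|$ whenever $p,q,f\in\mathscr H$ satisfy

$$\langle A_i(p)-A_i(q)-f_i,\;p_i-q_i\rangle\le0\qquad\text{for all }i\in\Lambda.\tag{1}$$

If $A$ is also $L$-Lipschitz continuous, we call $\kappa=L/\mu$ its *condition number*. The constants $L,\mu$ need not be optimal. Taking $f=\Delta A$ shows that $\kappa\ge1$.

**Lemma 1.** *Let $A$ be $L$-Lipschitz continuous. If $A$ has P-modulus $\mu$, then*

$$\sum_{i}\langle\Delta A_i,\Delta p_i\rangle_+\ge c\,\|\Delta p\|^2\qquad\text{for all }p,q,\tag{2}$$

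*with $c=L/(9\kappa^2)$. Conversely, (2) with $c>0$ implies that $A$ has P-modulus $c$.*

For finite $\Lambda$, having a P-modulus is therefore equivalent to the classical uniform P-property, in which the sum in (2) is replaced by a maximum.

*Proof.* Denote the sum in (2) by $s$. Under (1) we have $s\le\|f\|\|\Delta p\|$, which proves the converse.

For the first assertion, put $a_i=\langle\Delta A_i,\Delta p_i\rangle_+/\|\Delta p_i\|$, reading $0/0$ as $0$, and let $S=\{i:a_i\le L\|\Delta p_i\|\}$. Let $\tilde p$ agree with $p$ on $S$ and with $q$ elsewhere. Let $v_i=a_i\Delta p_i/\|\Delta p_i\|$ on $S$ and $v_i=0$ elsewhere. Then $\|v\|^2\le Ls$ and $\|p-\tilde p\|^2\le s/L$.

The points $\tilde p,q$ satisfy (1) with $f=A(\tilde p)-A(p)+v$, and $\|f\|\le2\sqrt{Ls}$. Hence $\|\Delta p\|\le(2\kappa+1)\sqrt{s/L}\le3\kappa\sqrt{s/L}$. □

**Definition 2.** A self-mapping $T$ of a Banach space satisfies the *ray condition* with constant $R>0$ if

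$$\|Tp-Tq\|\le R\,\|p-q-\tau(Tp-Tq)\|\qquad\text{for all }p,q\text{ and }\tau\in[0,1].\tag{3}$$

The next lemma is the classical method of continuity.

**Lemma 2.** *Assume (3). For each $\tau\in[0,1]$ and each $w$, the equation $u=T(w+\tau u)$ has a unique solution $u=U_\tau(w)$, and $U_\tau$ is $R$-Lipschitz continuous. In particular, $T$ has the unique fixed point $U_1(0)$.*

*Proof.* Let $u,u'$ be solutions for $w,w'$. Applying (3) to $w+\tau u$ and $w'+\tau u'$ gives $\|u-u'\|\le R\|w-w'\|$. It remains to prove existence.

We have $U_0=T$. Suppose $U_\tau$ is everywhere defined and $0<\tau'-\tau\le1/(2R)$. Then $u\mapsto U_\tau(w+(\tau'-\tau)u)$ is a contraction, and its fixed point solves the equation for $\tau'$. Finitely many steps cover $[0,1]$. □

**Definition 3.** Let $X$ be a Lipschitz vector field on a Banach space. It has *Lyapunov constants* $(C,\lambda,h_0)$ at $y^*$, where these numbers are positive and $h_0\lambda<1$, if there is a $C$-Lipschitz function $V$ with $V(y^*)=0$ such that, for all $y$ and $0<h\le h_0$,

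$$V(y)\ge\|y-y^*\|,\qquad V(y+hX(y))\le(1-h\lambda)V(y).$$

**Lemma 3.** *Suppose $X$ has Lyapunov constants $(C,\lambda,h_0)$ at $y^*$.*

*(i) Every solution of $\dot y=X(y)$ satisfies*

$$\|y(t)-y^*\|\le Ce^{-\lambda t}\|y(0)-y^*\|,\qquad t\ge0.\tag{4}$$

*(ii) Let $h_0\ge1$. For any sequence $\{y^n\}$, put $\vartheta_n=\|y^{n+1}-y^n-X(y^n)\|$. Then*

$$\|y^n-y^*\|\le C(1-\lambda)^n\|y^0-y^*\|+C\sum_{k<n}(1-\lambda)^{n-1-k}\vartheta_k,\tag{5}$$

*and $y^n\to y^*$ if and only if $\vartheta_n\to0$.*

*Proof.* Since $y(t+h)=y(t)+hX(y(t))+o(h)$, the upper right derivative of $V(y(t))$ is at most $-\lambda V(y(t))$. This gives (4). The inequality $V(y^{n+1})\le(1-\lambda)V(y^n)+C\vartheta_n$ gives (5). Definition 3 forces $X(y^*)=0$, so the last assertion follows from (5) and the continuity of $X$. □

We call (4) *global exponential stability* with constants $C,\lambda$. An iteration with the last property in (ii) is called *stable*, following Harder and Hicks [16] and [6].

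## 3. Formulation of the Problem and Existence Result

A family $\psi=(\psi_i)$ of proper, convex, lower-semicontinuous functionals on the spaces $\mathscr H_i$ is *admissible* if there are $p^\circ,a^\circ\in\mathscr H$ with $a_i^\circ\in\partial\psi_i(p_i^\circ)$ for all $i$. This is automatic for finite $\Lambda$.

Given $f\in\mathscr H$, the system of mixed variational inequalities asks for $p\in\mathscr H$ such that

$$\langle A_i(p)-f_i,\;q_i-p_i\rangle\ge\psi_i(p_i)-\psi_i(q_i)\qquad\text{for all }q_i\in\operatorname{dom}\psi_i,\ i\in\Lambda.\tag{6}$$

Equivalently, $f_i-A_i(p)\in\partial\psi_i(p_i)$ for all $i$. We take $f=0$ unless otherwise stated. Problem (6) includes the following cases.

(i) Indicator functionals give variational inequalities over product sets, including complementarity problems and the first-order conditions of Nash games.

(ii) System (19) of [6] takes the form (6) when $\zeta_i(q,p)=q-p$, $h_i=g_i=I$, and each $\psi_i$ is convex and independent of its second argument.

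A $\mu$-strongly monotone operator has P-modulus $\mu$, as one sees by summing (1). The next example lies far outside that class.

**Example 1.** Let $g\ge2$ and $0\le s\le g$. Fix a triple $\sigma$ of coordinates of $\mathbb R^m$, indexed cyclically. Put $(N_\sigma x)_i=x_{i-1}$ on $\sigma$ and $(N_\sigma x)_i=0$ elsewhere. Then $I+sN_\sigma$ has P-modulus $1/(2g^2)$.

Indeed, suppose that $x=\Delta p$ satisfies (1). Then $|x_i|\le|f_i|$ off $\sigma$, and $|x_i|\le|f_i|+g|x_{i-1}|$ on $\sigma$. The three numbers $x_ix_{i-1}$ have a nonnegative product, so one of them is nonnegative. For that index, $|x_i|\le|f_i|$. Going around the cycle from there gives $\|x\|\le(1+g+g^2)\|f\|\le2g^2\|f\|$.

For $s>2$, the eigenvalues $1+se^{\pm2\pi\mathrm i/3}$ have negative real part. The operator is then monotone for no inner product.

For $\rho>0$, let $\mathscr J_\rho(z)=\big((I+\rho\,\partial\psi_i)^{-1}z_i\big)_{i}$. This mapping is nonexpansive in each block and sends $p^\circ+\rho a^\circ$ to $p^\circ$. It is therefore a nonexpansive self-mapping of $\mathscr H$. Define

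$$T_\rho(p)=\mathscr J_\rho(p-\rho A(p)),\qquad G_\rho=I-T_\rho.\tag{7}$$

The solutions of (6) are exactly the fixed points of $T_\rho$.

**Lemma 4.** *Let $A$ be $L$-Lipschitz continuous with P-modulus $\mu$, and let $\psi$ be admissible.*

*(i) For $\rho=1/L$, the mapping $T_\rho$ satisfies the ray condition with $R=6\kappa$.*

*(ii) For $\rho=2/(9\kappa^2L)$, the mapping $G_\rho$ is $3$-Lipschitz continuous and has P-modulus $1/(81\kappa^4)$.*

*Proof.* Let $w=T_\rho(p)-T_\rho(q)$. Then $\|w\|\le(1+\rho L)\|\Delta p\|$, and monotonicity of $\partial\psi_i$ gives

$$\langle\Delta p_i-\rho\Delta A_i-w_i,\;w_i\rangle\ge0.\tag{8}$$

(i) Put $e=\Delta p-\tau w$. By (8),
$$\langle\rho\Delta A_i-e_i,w_i\rangle\le-(1-\tau)\|w_i\|^2\le0.$$
Let $\tilde p=q+\tau w=p-e$. Then $\tilde p,q$ satisfy (1) with $f=A(\tilde p)-A(p)+e/\rho$, and $\|f\|\le2L\|e\|$. Thus $\tau\|w\|\le2\kappa\|e\|$, and

$$\|w\|\le2\|\Delta p\|\le2(\tau\|w\|+\|e\|)\le6\kappa\|e\|.$$

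(ii) The Lipschitz bound is immediate. Put $v=G_\rho(p)-G_\rho(q)=\Delta p-w$. Inequality (8) gives

$$\langle v_i,\Delta p_i\rangle\ge\rho\langle\Delta A_i,\Delta p_i\rangle+\|v_i\|^2-\rho\langle\Delta A_i,v_i\rangle\ge\rho\langle\Delta A_i,\Delta p_i\rangle-\frac{\rho^2}4\|\Delta A_i\|^2 .$$

By Lemma 1,

$$\sum_i\langle v_i,\Delta p_i\rangle_+\ge\Big(\frac{\rho L}{9\kappa^2}-\frac{\rho^2L^2}{4}\Big)\|\Delta p\|^2=\frac{\|\Delta p\|^2}{81\kappa^4}.$$

The converse part of Lemma 1 finishes the proof. □

The following theorem identifies $1/\mu$ as the worst sensitivity of the solution. In finite dimensions, existence and uniqueness for uniform P-functions are classical [3, 4].

**Theorem 1.** *Let $A$ be Lipschitz continuous. Then $A$ has P-modulus $\mu$ if and only if, for every admissible $\psi$, problem (6) has a unique solution $p(f)$ for each $f\in\mathscr H$ and*
$$\mu\|p(f)-p(f')\|\le\|f-f'\|\qquad\text{for all }f,f'.$$

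*Proof.* Suppose $A$ has P-modulus $\mu$. Lemmas 2 and 4(i), applied to $A-f$, give existence and uniqueness. By monotonicity of $\partial\psi_i$, the points $p(f),p(f')$ satisfy (1) with $f-f'$ in place of $f$. This gives the estimate.

Conversely, let $p,q,f$ satisfy (1), and define

$$\psi_i(x)=\max\big\{\langle-A_i(q),\,x-q_i\rangle,\ \langle f_i-A_i(p),\,x-q_i\rangle\big\}.\tag{9}$$

The first affine function attains the maximum at $q_i$. By (1), the second attains it at $p_i$. Hence $\psi$ is admissible, $q=p(0)$, and $p=p(f)$. Therefore $\mu\|p-q\|\le\|f\|$. □

## 4. Proximal Iterative Schemes and Stability Analysis

We study two schemes. The first gives different rates to the blocks. The second gives different rates to copies of the state.

**Iterative Algorithm 1.** Let $\Lambda=\{1,\dots,m\}$. Given $G\colon\mathscr H\to\mathscr H$, rates $\omega_i>0$ and $p^0\in\mathscr H$, compute

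$$p_i^{n+1}=p_i^n-\omega_iG_i(p^n),\qquad i\in\Lambda.$$

**Theorem 2.** *Let $\Lambda=\{1,\dots,m\}$, and let $G$ be $\ell$-Lipschitz continuous with P-modulus $\nu$. Put $b=\ell/\nu$ and $\eta=1/(80b^3)$, and assume $\omega_{j+1}\le\eta^2\omega_j$ for $j<m$. Then $G$ has a unique zero $p^*$, and the field $(-\omega_iG_i)_i$ has Lyapunov constants*

$$C=\frac{12b^2\omega_1}{\omega_m},\qquad\lambda=\frac{\nu\omega_m}4,\qquad h_0=\frac1{4b^3\ell\,\omega_1}$$

*at $p^*$. In particular, Algorithm 1 converges linearly and is stable if $\omega_1\le1/(4b^3\ell)$.*

*Proof.* For $0\le j\le m$, let $\Pi_jp$ be the point $q$ with $G_k(q)=0$ for $k\le j$ and $q_k=p_k$ for $k>j$. It exists and is unique by Theorem 1, applied to $G$ with $\psi_k=0$ for $k\le j$ and $\psi_k$ the indicator of $\{p_k\}$ for $k>j$. Thus $\Pi_0p=p$ and $\Pi_mp=p^*$.

Suppose that $G_k(q)=G_k(q')$ for all $k\le j$. Let $\tilde q$ agree with $q$ in the first $j$ blocks and with $q'$ in the others. Then $\tilde q,q'$ satisfy (1) for $G$ with $f=G(\tilde q)-G(q)$. Hence $\|\tilde q-q'\|\le b\|\tilde q-q\|$, and

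$$\|q-q'\|\le2b\Big(\sum_{k>j}\|q_k-q_k'\|^2\Big)^{1/2}.\tag{10}$$

In particular, $\Pi_j$ is $2b$-Lipschitz continuous as a function of the blocks $k>j$.

Put $y_j=p_j-(\Pi_jp)_j$, $d_j=\|y_j\|$ and $s_j=d_1+\dots+d_j$, with $s_0=0$. By (10), $\|\Pi_{j-1}p-\Pi_jp\|\le2bd_j$, and so $\|p-\Pi_jp\|\le2bs_j$. Write $v_j=G_j(\Pi_{j-1}p)$. Since $G_j(\Pi_jp)=0$,

$$\|v_j\|\le2b\ell d_j,\qquad\|G_j(p)-v_j\|\le2b\ell s_{j-1},\qquad\|G_j(p)\|\le2b\ell s_j.\tag{11}$$

If $d_j>0$, the points $\Pi_{j-1}p,\Pi_jp$ satisfy (1) with $f_j=\langle v_j,y_j\rangle_+\,y_j/d_j^2$ and all other $f_k=0$. Therefore $\langle v_j,y_j\rangle\ge\nu d_j^2$. For $0\le t\le1/(4b^3\ell)$, it follows that

$$\|y_j-tv_j\|\le(1-2t\nu+4t^2b^2\ell^2)^{1/2}d_j\le(1-t\nu/2)\,d_j.\tag{12}$$

Let $0<h\le h_0$, and mark by $+$ the values at the point $(p_i-h\omega_iG_i(p))_i$. Estimates (10)–(12) give

$$\frac{d_j^+-d_j}{h\nu}\le-\frac{\omega_jd_j}2+2b^2\omega_js_{j-1}+4b^3\sum_{k>j}\omega_ks_k.\tag{13}$$

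Set $c_j=\eta^j/\omega_j$, $V_0=\sum_jc_jd_j$ and $W=\sum_j\eta^jd_j$. We have $\sum_j\eta^js_j\le2W$ and
$$\omega_k\sum_{j<k}c_j\le\sum_{j<k}\eta^{2k-j}\le2\eta^{k+1}.$$
Multiplying (13) by $c_j$ and summing, we obtain

$$\frac{V_0^+-V_0}{h\nu}\le\Big(-\frac12+4b^2\eta+16b^3\eta\Big)W\le-\frac W4\le-\frac{\omega_m}4V_0 .$$

Finally, take $V=2bV_0/c_1$. Since $c_{j+1}\ge c_j/\eta$, we have $V\ge2bs_m\ge\|p-p^*\|$. Each $d_j$ is $3b$-Lipschitz continuous and vanishes at $p^*$. Thus $V(p^*)=0$, and $V$ has Lipschitz constant at most $12b^2c_m/c_1\le C$. □

The second scheme runs $K$ Mann averages [17] which share one evaluation of $T$ per step. Its analysis uses the continuation of Lemma 2, but the algorithm solves no intermediate problem. For continuation by nested iterations in the monotone case, see Gaponenko [18].

**Iterative Algorithm 2.** Given $T$, an integer $K$ and $z_1^0=\dots=z_K^0=p^0$, compute

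$$p^n=\frac1K\sum_{k=1}^Kz_k^n,\qquad z_k^{n+1}=z_k^n+4^{-k}\big(T(p^n)-z_k^n\big),\quad k=1,\dots,K.$$

We equip the $K$-tuples with the norm $\|z\|=\sum_k\|z_k\|$ and write $\bar z=K^{-1}\sum_kz_k$.

**Theorem 3.** *Let $T$ be a self-mapping of a Banach space satisfying the ray condition with constant $R$. Let $p^*$ be its fixed point, and let $K\ge8R$. Then the field $\big(4^{-k}(T(\bar z)-z_k)\big)_k$ has Lyapunov constants $(2^{K+1},\,4^{-K}/2,\,1)$ at $z^*=(p^*,\dots,p^*)$. In particular, Algorithm 2 is stable and*

$$\|p^n-p^*\|\le2^{K+1}\big(1-4^{-K}/2\big)^n\|p^0-p^*\|.\tag{14}$$

*Proof.* Put $\beta=R/K\le1/8$. For $0\le j\le K$, define

$$w_j=\frac1K\sum_{k>j}z_k,\qquad u_j=U_{j/K}(w_j).$$

Then $u_0=T(\bar z)$ and $u_K=p^*$. For $j\ge1$, let $d_j=\|z_j-u_j\|$ and $s_j=d_1+\dots+d_j$. By the uniqueness in Lemma 2,

$$u_j=U_{(j-1)/K}(w_j+u_j/K),\qquad\text{whereas}\qquad u_{j-1}=U_{(j-1)/K}(w_j+z_j/K).$$

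Hence $\|u_{j-1}-u_j\|\le\beta d_j$. It follows that

$$\|T(\bar z)-u_j\|\le\beta s_j,\qquad\|T(\bar z)-z_j\|\le d_j+\beta s_j .$$

Let $0<h\le1$ and $z_k^+=z_k+h4^{-k}(T(\bar z)-z_k)$. Since $\|u_j^+-u_j\|\le\beta\sum_{k>j}\|z_k^+-z_k\|$,

$$\frac{d_j^+-d_j}h\le-4^{-j}d_j+\beta4^{-j}s_j+\beta\sum_{k>j}4^{-k}(d_k+\beta s_k).$$

Set $V=\sum_j2^jd_j$ and $W=\sum_j2^{-j}d_j$. Using $\sum_j2^{-j}s_j\le2W$ and $\sum_{j<k}2^j\le2^k$, we get

$$\frac{V^+-V}h\le-(1-3\beta-2\beta^2)W\le-\frac W2\le-\frac{4^{-K}}2V.$$

Each $d_j$ is $1$-Lipschitz continuous and vanishes at $z^*$. Thus $V$ is $2^{K+1}$-Lipschitz continuous and $V(z^*)=0$. Also $\|z_j-p^*\|\le d_j+\beta\sum_{k>j}d_k$, so $\|z-z^*\|\le\sum_kkd_k\le V$.

Lemma 3 now gives (14), because $K\|p^n-p^*\|\le\|z^n-z^*\|$, with equality for $n=0$. □

**Corollary 1.** *Let $\Lambda$ be finite or countable. Let $A$ be $L$-Lipschitz continuous with P-modulus $L/\kappa$, and let $\psi$ be admissible. Run Algorithm 2 with $T=T_{1/L}$ and $K=\lceil48\kappa\rceil$. For $0<\varepsilon\le1/2$, it solves (6) with $\|p^n-p^*\|\le\varepsilon\|p^0-p^*\|$ after*

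$$n=\big\lceil2\cdot4^K\ln(2^{K+1}/\varepsilon)\big\rceil\le e^{O(\kappa)}\ln(1/\varepsilon)$$

*evaluations of $A$ and $\mathscr J_{1/L}$.*

*Proof.* Combine Lemma 4(i) with (14). □

**Remark 1.** Theorems 2 and 3 make no reference to convexity. They apply to the residual and fixed point mappings of [6], with general kernels and nonconvex functionals, whenever those mappings satisfy the stated hypotheses.

The situation treated in [6] is a special case. There, $T$ is a contraction with some constant $a<1$ for the norm $\sum_i\|p_i\|$. It satisfies (3) in that norm with $R=1/(1-a)$. Moreover, (1) for $I-T$ gives $\|\Delta p_i\|\le\|\Delta T_i\|+\|f_i\|$. Summing over $i$ shows that $I-T$ has P-modulus $(1-a)/\sqrt m$.

We next bound the dependence on $\kappa$ from below.

**Definition 4.** For $\psi=0$, a *span method* is any method whose evaluation points and outputs satisfy
$$p^n\in p^0+\operatorname{span}\{A(p^0),\dots,A(p^{n-1})\}.$$

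The real coefficients may depend on the data in any way. With scalar parameters, the projection, extragradient, inertial, Anderson and three-step schemes are span methods. So is Algorithm 2 with $T=T_\rho$.

We need well-conditioned P-matrices whose spectra almost surround the origin. The following quotient is of a type that arises from discounted games [19, 20]. What matters here is a Euclidean modulus independent of the dimension.

**Lemma 5.** *Let $S$ be the cyclic shift $(Sv)_i=v_{i+1}$ on $\mathbb R^d$, $d\ge3$. Let $0<\delta<1$ and $\gamma=1-\delta$. Then*

$$M=(I-\gamma S^{-1})(I-\gamma S)^{-1}$$

*is orthogonal and has P-modulus $\delta/3$. As $d$ varies, its eigenvalues form a dense subset of the arc $\{e^{\mathrm i\varphi}:|\varphi|\le\pi-\theta\}$, where $\theta=2\arccos\gamma$.*

*Proof.* The matrix $M$ is normal, with eigenvalues $(1-\gamma\bar\xi)/(1-\gamma\xi)$ for $\xi^d=1$. These have modulus one. On the unit circle, $\arg(1-\gamma\xi)$ ranges over $[-\arcsin\gamma,\arcsin\gamma]$. This proves the spectral assertions.

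Suppose that $((Mx)_i-f_i)x_i\le0$ for all $i$. Choose $t_i\in[0,1]$ with $t_i((Mx)_i-f_i)+(1-t_i)x_i=0$. Writing $x=(I-\gamma S)v$, we obtain

$$v-\gamma Pv=(t_if_i)_i,\qquad(Pv)_i=t_iv_{i-1}+(1-t_i)v_{i+1}.$$

The matrix $P$ is stochastic. Let $Z=\sum_{k\ge0}\gamma^kP^k$. It suffices to show that $Y=(I-\gamma S)Z$ has Euclidean operator norm at most $3/\delta$. The absolute row sums of $Y$ are at most $2/\delta$.

Let $a$ be the $j$th column of $Z$. Then $0\le a_i\le1/\delta$. A column of $P^k$ has at most $2k+1$ nonzero entries, so
$$\sum_ia_i\le\sum_k(2k+1)\gamma^k\le2/\delta^2.$$

For $i\ne j$ we have $a_i=\gamma(Pa)_i$. If $a_i>0$, some neighbor of $i$ therefore carries a strictly larger value. Following such neighbors leads to $j$. Thus every nonempty set $\{i:a_i>s\}$ with $s>0$ is connected in the cycle, and has at most two boundary edges. Integration over $s$ gives $\sum_i|a_i-a_{i+1}|\le2/\delta$.

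Since $(I-\gamma S)a=\delta a+\gamma(a-Sa)$, the absolute column sums of $Y$ are at most $4/\delta$. The Schur test gives $\|Y\|\le\sqrt8/\delta$. □

**Lemma 6.** *Let $0<\theta\le1/12$ and $E=\{re^{\mathrm i\varphi}:1/2\le r\le1,\ |\varphi|\le\pi-\theta\}$. Every complex polynomial $Q$ of degree at most $n$ satisfies*

$$|Q(0)|\le\exp\big(6n\,2^{-1/(12\theta)}\big)\max_E|Q|.$$

*Proof.* Normalize so that $\max_E|Q|=1$, and put $\phi(r)=\max_{|z|\le r}(\ln|Q(z)|)_+$.

Bernstein's lemma [21] states that a polynomial of degree at most $n$, bounded by one on $[-1,1]$, is bounded at $w\in\mathbb C$ by $\max_\pm|w\pm\sqrt{w^2-1}|^n$. Since $[1/2,1]\subset E$, we may apply it with $w=4z-3$. This gives $\phi(1)\le n\ln15\le3n$.

Every point of the annulus $1/2\le|z|\le1$ outside $E$ has $|\operatorname{Im}z|\le\theta$. Let $3/4\le r\le1-3\theta$, and let $|z|=r$ with $z\notin E$. The circle of radius $3\theta$ about $z$ lies in the annulus. At least half of it has imaginary part of absolute value at least $3\theta/\sqrt2-\theta>\theta$, and therefore lies in $E$.

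The function $(\ln|Q|)_+$ is subharmonic and vanishes on $E$. The mean value inequality and the maximum principle give $\phi(r)\le\phi(r+3\theta)/2$. Applying this $\lfloor1/(12\theta)\rfloor$ times, starting from $r=3/4$, proves the assertion. □

The passage from polynomials to lower bounds is classical; see Nemirovsky [22].

**Theorem 4.** *Let $\kappa\ge10^6$ and $N=\lfloor2^{\sqrt\kappa/132}/12\rfloor$. There are a finite $m$, a vector $p^*\ne0$, and an affine mapping $A(p)=B(p-p^*)$ on $\mathbb R^m$ with scalar blocks, which is $1$-Lipschitz continuous and has P-modulus $1/\kappa$, such that every span method started at $p^0=0$ satisfies*

$$\|p^n-p^*\|\ge\tfrac12\|p^0-p^*\|\qquad\text{for all }n\le N.$$

*Proof.* Take $\delta=6/\kappa$ in Lemma 5. Then $\theta\le\pi\sqrt{2\delta}\le11/\sqrt\kappa$. By Lemma 6, $|Q(0)|\le e^{1/2}\max_E|Q|$ whenever $\deg Q\le N$.

The matrices $rM$, $1/2\le r\le1$, have norm at most one and P-modulus $1/\kappa$. Their eigenvalues are dense in $E$. The polynomials of degree at most $N$ with $\max_E|Q|=1$ are equicontinuous, and $e^{1/2}<2$. Hence there is a finite set $D$ of such eigenvalues with $|Q(0)|\le2\max_D|Q|$ whenever $\deg Q\le N$. By the Hahn–Banach theorem, there are complex numbers $c_z$ with

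$$Q(0)=\sum_{z\in D}c_zQ(z)\quad(\deg Q\le N),\qquad\sum_{z\in D}|c_z|\le2 .$$

For each $z\in D$, choose a matrix $B_z=rM$ with eigenvalue $z$. Choose a real unit vector $e_z$ in the sum of its eigenspaces for $z$ and $\bar z$. By normality, $\|Q(B_z)e_z\|=|Q(z)|$ for real $Q$.

Set $B=\bigoplus_zB_z$ and $p^*=(|c_z|^{1/2}e_z)_z$. Direct sums preserve the norm bound and the P-modulus. For real $Q$ with $\deg Q\le N$ and $Q(0)=1$, the Cauchy–Schwarz inequality gives
$$1\le\sum_z|c_z||Q(z)|\le\|p^*\|\,\|Q(B)p^*\|.$$
Since $\|p^*\|^2\le2$,

$$\|Q(B)p^*\|\ge\tfrac12\|p^*\|.\tag{15}$$

By induction, a span method has $p^*-p^n=Q_n(B)p^*$ for a real polynomial $Q_n$ with $\deg Q_n\le n$ and $Q_n(0)=1$. The theorem follows from (15). □

**Remark 2.** For $z\in E$ and $\tau\in[0,1]$, we have $|1-\tau+\tau z|\ge\frac12\sin(\theta/2)\ge\frac12\sqrt\delta$. Since $B$ is normal and $|1-z|\le2$, the mapping $T=I-A$ in Theorem 4 satisfies (3) with $R=2\sqrt\kappa$. In terms of the ray constant, the bound $e^{O(R)}$ from Theorem 3 is therefore optimal among span methods, up to the constant in the exponent.

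## 5. Proximal Dynamical System

For $\Lambda=\{1,\dots,m\}$, the proximal dynamical system of [6], specialized to (6) and taken without the relaxation terms, is

$$\frac{dp_i}{dt}=\omega_i\Big\{(I+\rho\,\partial\psi_i)^{-1}\big(p_i-\rho A_i(p)\big)-p_i\Big\},\qquad i\in\Lambda.\tag{16}$$

For finite or countable $\Lambda$, we also consider its averaged form on $\mathscr H^K$:

$$\frac{dz_k}{dt}=\omega_k\big\{\mathscr J_\rho(\bar z-\rho A(\bar z))-z_k\big\},\qquad k=1,\dots,K.\tag{17}$$

Both right-hand sides are Lipschitz continuous, with constants independent of $\psi$. Their trajectories are therefore unique and exist for all time.

**Definition 5.** System (16) or (17) is *uniformly stabilizable* if its parameters (the step size $\rho>0$, the positive constant rates, and $K$ for (17)) and constants $C,\lambda>0$ can be chosen independently of $\psi$ so that, for every admissible $\psi$, it has an equilibrium satisfying (4).

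**Theorem 5.** *Let $A$ be $L$-Lipschitz continuous. The following statements are equivalent:*

*(a) $A$ has a positive P-modulus $\mu$.*

*(b) System (17) is uniformly stabilizable.*

*If $\Lambda$ is finite, they are also equivalent to:*

*(c) System (16) is uniformly stabilizable.*

*With $\kappa=L/\mu$, one may take in (b)*

$$\rho=1/L,\qquad K=\lceil48\kappa\rceil,\qquad\omega_k=4^{-k},\qquad C=2^{K+1},\qquad\lambda=4^{-K}/2.$$

*In (c), one may order the blocks arbitrarily and take $\rho=2/(9\kappa^2L)$ with any positive rates satisfying $\omega_{i+1}\le c_0\kappa^{-24}\omega_i$, where $c_0=(80\cdot243^3)^{-2}$. Then $\lambda=\omega_m/(324\kappa^4)$.*

*Proof.* Assume (a). Lemma 4(i), Theorem 3 and Lemma 3(i) give (b). For finite $\Lambda$, Lemma 4(ii) allows us to apply Theorem 2 to $G_\rho$ with $\ell=3$, $\nu=1/(81\kappa^4)$ and $b=243\kappa^4$. Lemma 3(i) then gives (c). None of the constants depends on $\psi$.

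Now assume (b) or (c). Write the system as $\dot y=X(y)$, and let $L_0$ be a Lipschitz constant of $X$ valid for every $\psi$. Choose $t_0>0$ with $Ce^{-\lambda t_0}\le1/2$. Gronwall's inequality gives $\|y(t_0)-y(0)\|\le t_0e^{L_0t_0}\|X(y(0))\|$. Together with (4), this yields

$$\|y-y^*\|\le2t_0e^{L_0t_0}\|X(y)\|\qquad\text{for all }y.\tag{18}$$

Let $p,q,f$ satisfy (1), and choose $\psi$ as in (9). Then $G_\rho(q)=0$. Also $p=\mathscr J_\rho(p-\rho A(p)+\rho f)$, so $\|G_\rho(p)\|\le\rho\|f\|$.

For (16), the equilibrium $y^*$ must be $q$, and we put $y=p$ in (18). For (17), it must be $(q,\dots,q)$, and we put $y=(p,\dots,p)$. In both cases,

$$\|p-q\|\le2t_0e^{L_0t_0}\rho\,\omega_{\max}\|f\|.$$

The constant does not depend on $p,q,f$, so (a) holds. □

Theorem 5 stabilizes (16) with $\omega_{\max}/\omega_{\min}=(\kappa^{24}/c_0)^{m-1}$. Such growth is unavoidable, even if the rates are chosen with full knowledge of the problem and only convergence is required.

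**Theorem 6.** *Let $m\ge3$ and $\kappa\ge144$. There is a smooth Lipschitz mapping $A\colon\mathbb R^m\to\mathbb R^m$ with scalar blocks, condition number $\kappa$ and $A(0)=0$, which has the following property. If $\psi=0$, $\rho>0$, and every trajectory of (16) with positive constant rates converges to $0$, then*

$$\frac{\omega_{\max}}{\omega_{\min}}\ge\Big(\frac\kappa{72}\Big)^{\lfloor(m-1)/2\rfloor}.$$

*Proof.* Put $g=(\kappa/8)^{1/3}>2$ and $\Gamma=\kappa/72$. After rescaling time, (16) reads $\dot p_i=-\omega_iA_i(p)$. We construct $A$ so that any three rates within a factor $\Gamma$ of each other produce a trajectory that stays away from $0$.

*Step 1: three comparable rates.* Let $\omega_1,\omega_2,\omega_3$ lie within a factor $\Gamma$. On $\mathbb R^3$, let $B=\operatorname{diag}(\omega_i)(I+gN_\sigma)$, with $N_\sigma$ as in Example 1. This matrix is nonnegative and irreducible. It has a Perron eigenvalue $a>0$ with a positive eigenvector.

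Let $e_1,e_2,e_3$ be the elementary symmetric functions of the three rates. For suitable real $\alpha,\beta$,

$$\det(sI+B)=s^3+e_1s^2+e_2s+(1+g^3)e_3=(s+a)(s^2+\alpha s+\beta).$$

Comparing coefficients gives $\beta>0$ and
$$\alpha(a^2+e_2)=e_1e_2-(1+g^3)e_3.$$
Since $e_1e_2/e_3=(\sum\omega_i)(\sum\omega_i^{-1})\le9\Gamma=g^3$, we have $\alpha<0$. Thus $-B$ has two eigenvalues with positive real part, and its stable subspace is the Perron line.

Let $\mathscr K$ be the complement in $\mathbb R^3$ of the open positive and open negative orthants. This closed cone meets the Perron line only at $0$. The projection onto the unstable subspace is therefore bounded away from zero on the unit vectors of $\mathscr K$. Consequently, for some $c\in(0,1)$,

$$\|e^{-tB}x\|\ge c\|x\|\qquad(x\in\mathscr K,\ t\ge0).\tag{19}$$

The constant $c$ can be chosen to depend only on $\kappa$. Indeed, once the largest rate is normalized to one, the rates range over a compact set on which the spectral splitting is continuous.

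*Step 2: the operator.* Put $\delta=1/(4g^2)$. Choose disjoint compact intervals $I_\sigma$, one for each triple $\sigma$ of coordinates. If they are long enough, there is a smooth matrix function $M(r)$ with the following properties:

- $\|M'(r)\|\le\delta$ for all $r$, and $M(r)=I$ outside the intervals.
- On $I_\sigma$, we have $M(r)=I+s(r)N_\sigma$, where $0\le s\le g$ and $s=0$ near the endpoints.
- Each $I_\sigma$ contains a subinterval of length greater than $\ln(1/c)$ on which $s=g$.

Define $A(p)=M(\ln\|p\|)\,p$ and $A(0)=0$. This mapping is the identity near $0$, so it is smooth. For $0<\|q\|\le\|p\|$,

$$\|\Delta A-M(\ln\|p\|)\Delta p\|\le\delta\|q\|\ln\frac{\|p\|}{\|q\|}\le\delta\|\Delta p\|,$$

and the left side vanishes for $q=0$. Thus $A$ is $2g$-Lipschitz continuous. By Example 1, each $M(r)$ has P-modulus $2\delta$. Hence (1) for $A$ implies $2\delta\|\Delta p\|\le\|f\|+\delta\|\Delta p\|$. So $A$ has P-modulus $\delta$, and its condition number is $2g/\delta=\kappa$.

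*Step 3: a trapped trajectory.* Suppose that the rates in some triple $\sigma$ lie within a factor $\Gamma$. Let $[r_0,r_1]\subset I_\sigma$ be the subinterval chosen above. Start from a point supported on $\sigma$ which lies in $\mathscr K$ and has norm $e^{r_1}$. Suppose the trajectory reaches norm $e^{r_0}$, and let $t_1$ be the first such time.

The norm strictly decreases wherever $M=I$. Hence $\ln\|p(t)\|$ cannot pass the upper endpoint of $I_\sigma$, and it remains in $I_\sigma$ for $0\le t\le t_1$. During this time $p(t)$ is supported on $\sigma$, and it solves a linear equation whose off-diagonal coefficients are nonpositive. Such an equation preserves the open positive and open negative orthants in backward time. Therefore $p(t)\in\mathscr K$ on $[0,t_1]$.

Let $t_0<t_1$ be the last time before $t_1$ at which $\|p(t)\|=e^{r_1}$. On $[t_0,t_1]$ the equation is $\dot p=-Bp$. By (19), $\|p(t_1)\|\ge ce^{r_1}>e^{r_0}$, a contradiction. The trajectory therefore does not converge to $0$.

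Thus, if every trajectory converges to $0$, no three rates lie within a factor $\Gamma$. With the rates in decreasing order, $\omega_k>\Gamma\omega_{k+2}$ for every $k\le m-2$. This proves the theorem. □

Finally, no choice of copies and bounded rates makes (17) converge in time polynomial in $\kappa$ at the step size $\rho=1/L$.

**Corollary 2.** *Let $A$ and $N$ be as in Theorem 4, and let $\psi=0$ and $\rho=1$. For every $K$ and all rates $\omega_k\in(0,1]$, the trajectory of (17) starting at $0$ satisfies $\|\bar z(t)-p^*\|\ge\|p^*\|/4$ for $0\le t\le N/17$.*

*Proof.* The errors $y_k=p^*-z_k$ satisfy $\dot y_k=\omega_k((I-B)\bar y-y_k)$. The generator has norm at most $3$ for the norm $\max_k\|y_k\|$.

The Taylor polynomial of $\bar y(t)$ of order $N$ has the form $Q(B)p^*$, with $Q$ real and $\deg Q\le N$. Also $Q(0)=1$, since equal copies are stationary when $B=0$. For $t\le N/17$, the remainder has norm at most

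$$\sum_{n>N}\frac{(3t)^n}{n!}\|p^*\|\le\sum_{n>N}\Big(\frac{3et}{n}\Big)^n\|p^*\|\le2^{-N}\|p^*\|\le\frac{\|p^*\|}4.$$

Now apply (15). □

## 6. Conclusion

For finite systems with a Lipschitz operator and convex functionals, three properties coincide: the uniform P-property, Lipschitz-stable solvability uniformly in the functionals, and uniform stabilizability of the proximal dynamical system by constant rates. Assigning the rates to blocks costs a ratio $\kappa^{\Theta(m)}$ in the worst case. Assigning them to copies of the state removes all dependence on the number and dimensions of the blocks, and extends the equivalence to countable systems.

The numerical constants are large and have not been optimized. For span methods, the logarithm of the worst-case number of evaluations needed to halve the error lies between constant multiples of $\sqrt\kappa$ and $\kappa$, and we have not closed this gap. The lower bound does not cover methods that use adjoints or probe individual coordinates. For nonconvex functionals with general kernels, Remark 1 gives sufficient conditions only.
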